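# Parameterizing Independent Set-B above Tight Lower Bounds past the Five-Sixths Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a degree bound $B\ge2$. We show that on every hereditary class of graphs of degree at most $B$ that has a lower bound $n/c$ with $c>\frac{39}{47}(B+1)$, INDEPENDENT SET is fixed parameter tractable above that bound. For $B\ge94$ this covers the tight lower bound of $K_{q+1}$-free graphs for every $q\ge\frac23(B+1)$. The algorithm rests on a new extremal theorem: in this range, a small independence ratio is always caused by subgraphs of independence number at most two. The constant $\frac{39}{47}$ lies beyond the threshold $\frac56$ at which cliques stop being the only cause. We also obtain kernels of size $k^{O(\log B)}$ and show that, in general, this exponent has the right order unless NP $\subseteq$ coNP/poly. For $3\le q<\frac23(B+1)$, exceeding $n/q$ by one in $q$-colored graphs is NP-complete.

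## 1 Introduction

We study INDEPENDENT SET-$B$, the problem of finding the independence number $\alpha(G)$ of an $n$-vertex graph of maximum degree at most $B$. Mahajan, Raman and Sikdar [12] asked which optimization problems are fixed parameter tractable (fpt) above a *tight* lower bound. Positive answers are now known for many individual problems, including MAX EXACT $c$-SAT [1] and MAX CUT [4]; see the survey [8].

For INDEPENDENT SET-$B$ the tight bound is $n/(B+1)$. It is shown in [12] that the question

$$\alpha(G)\ge\Big(\frac1{B+1}+\epsilon\Big)n+k\;?$$

is not fpt for any fixed $0<\epsilon<B/(B+1)$, unless P = NP. That proof pads an instance with graphs on which the raised bound is false. It leaves open what happens on a class of graphs for which the raised bound is a true guarantee.

Dvořák and Lidický [5] settled the first such case. Graphs without $K_{B+1}$ have $\alpha\ge n/B$ for $B\ge3$ by Brooks' theorem, and they gave a linear kernel above this bound. For clique number $\omega$ in general, Fajtlowicz [6] proved $\alpha\ge2n/(B+1+\omega)$. Recently Hou and Wang [10] proved a conjecture of Brandt which, after complementation, says that

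$$\alpha(G)\ge\frac{n}{\max\{\omega,\frac56(B+1)\}}.$$

Blow-ups of the 5-cycle show that $\frac56$ is best possible. They are extremal when $\frac23(B+1)\le\omega<\frac56(B+1)$. To parameterize above the tight bound in this range, we need to describe the graphs that come close to it, and for that we need an inequality that reaches past $\frac56$.

We prove such an inequality. Throughout the paper, let

$$c_0=\tfrac{39}{47}(B+1)<\tfrac56(B+1).$$

Our results are the following.

1. Every graph of degree at most $B$ has disjoint vertex sets $J_i$, each of independence number at most two, such that $\alpha(G)\ge\sum\alpha(J_i)+|V\setminus\bigcup J_i|/c_0$ (Theorem 1). This implies the inequality of Hou and Wang, which we do not use.
2. For fixed $B$ and $c>c_0$, INDEPENDENT SET-$B$ is fpt above every guarantee on a hereditary class that grows by at most $1/c$ per vertex (Theorem 2). For $B\ge94$ this includes the tight lower bound for every clique bound $q\ge\frac23(B+1)$ (Corollary 2).
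3. The constant $\frac{39}{47}$ in Theorem 2 cannot be lowered below $\frac23$ unless P = NP (Theorem 3). Unlike in [5], there is no kernel whose exponent is independent of $B$, unless NP $\subseteq$ coNP/poly (Theorem 4).

Our proofs use three earlier ideas. The count of private neighbors is Fajtlowicz's [6]. The removal of independent sets with small neighborhoods appears in [5]. Independent transversals were applied to large cliques by Rabern [13] and King [11].

Section 2 contains definitions. We prove the extremal theorem in Section 3, give the algorithm in Section 4 and prove the hardness results in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

A problem with parameter $k$ is *fpt* if it can be solved in time $f(k)n^{O(1)}$. A *kernel* is an equivalent instance, computable in polynomial time, whose size is bounded by a function of $k$.

Let $G=(V,E)$ have degree at most $B$, where $B\ge2$. We write $N(X)$ for the set of vertices with a neighbor in $X$, and put $N[X]=N(X)\cup X$ and $\alpha(X)=\alpha(G[X])$. The set $X$ *dominates* $Y$ if $Y\subseteq N[X]$. A *state* of $J\subseteq V$ is a maximum independent set of $G[J]$. Every state of $J$ dominates $J$.

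We measure vertex sets by their *weight* $\|X\|=47|X|/(B+1)$. A closed neighborhood has weight at most 47, and the size $c_0$ corresponds to weight 39.

**Definition 1 (Guarantee)** Let $\mathcal C$ be a hereditary class of graphs, that is, one closed under deleting vertices. A function $g:\mathcal C\to\mathbb R$ is a ***guarantee of slope $1/c$*** if, for all $G\in\mathcal C$ and all vertices $v$ of $G$,

1. $g(G)\le\alpha(G)$, and
2. $g(G)\le g(G-v)+1/c$.

Any lower bound $n/c$ that is valid on $\mathcal C$ is an example. On the class of all graphs, so is $\min_{X\subseteq V}(\alpha(X)+|V\setminus X|/c)$.

We use Haxell's theorem [9] in the "constellation" form given in [7, Section 1].

**Proposition 1** *Let the vertices of a graph be partitioned into nonempty classes, with no edge inside a class. Suppose that no independent set meets every class. Then for some $m\ge1$ there are $m+1$ classes, and sets $X,Y$ of their vertices, such that:*

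1. *$X$ is independent and consists of one vertex from each of $m$ of these classes;*
2. *$1\le|Y|\le m$;*
3. *every vertex of the $m+1$ classes has a neighbor in $X\cup Y$.*

## 3 A Guaranteed Value past Five-Sixths

**Theorem 1.** *Every graph $G$ of degree at most $B$ has a possibly empty family of disjoint vertex sets $J_i$, with $\alpha(J_i)\le2$, such that*

$$\alpha(G)\ \ge\ \sum_i\alpha(J_i)+\frac{|V\setminus\bigcup_iJ_i|}{c_0}.$$

We use induction on $|V|$. If a nonempty independent set $I$ has $\|N[I]\|\le39|I|$, then the sets obtained for $G-N[I]$ work for $G$, since $\alpha(G)\ge\alpha(G-N[I])+|I|$. For the rest of the proof we assume that there is no such $I$. Every nonempty independent set then has small *overlap*:

$$\mathrm{ov}(I):=\sum_{v\in I}\|N[v]\|-\|N[I]\|<8|I|.\tag{1}$$

In particular, the common neighbors of two nonadjacent vertices have weight less than 16. Hence

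$$\|N(v)\cap K\|<16\quad\text{if $K$ is a clique and $v\notin K$ has a non-neighbor in $K$.}\tag{2}$$

The plan is as follows. We start from a maximum independent set and replace as many of its vertices as possible by *cells*, inside which the choice of vertices is postponed. Lemma 2 shows that the postponed choices can still be made after two other vertices have been prescribed. This allows exchange arguments among the remaining vertices, and a charging argument finishes the proof.

**Definition 2 (Cells)** A pair $(J,F)$ with $F\subseteq J\subseteq V$ is a ***strong cell*** if either

1. $J$ is a clique, $\|J\|>32$ and $\|F\|>31$; or
2. $\alpha(J)=2$, $J$ contains an induced 5-cycle, and $\|F\|>72$.

It is a ***weak cell*** if $J$ is a clique, $\|J\|>31$ and $\|F\|>27$.

A ***system*** consists of strong cells and at most one further, weak cell. The sets $J$ must be pairwise disjoint, and $\alpha(J\cup\{v\})>\alpha(J)$ must hold for every cell and every vertex $v$ that lies in no cell.

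**Lemma 1.** *Let $(J,F)$ be a strong cell.*

1. *The neighbors of a state of $J$ outside $J$ have weight less than 15.*
2. *A subset of $J$ that meets all states of $J$ has weight more than 32. One that meets all states of $J$ contained in $F$ has weight more than 31.*
3. *If a state has two vertices, their common neighbors in $J$ have weight more than 8.*

*For a weak cell, items 1 and 2 hold with 16, 31, 27 in place of 15, 32, 31.*

*Proof.* For cliques this is immediate. Let $\alpha(J)=2$, and let $K$ be a maximal clique of $G[J]$. The 5-cycle has two nonadjacent vertices outside $K$. They dominate $K$, so $\|K\|<32$ by (2).

The non-neighbors of a vertex $v\in J$ within $J$ form a clique. Thus $\|N[v]\cap J\|>\|J\|-32>40$, which gives item 1. The common neighbors of a state have weight more than $\|J\|-64>8$, which is item 3. Finally, deleting a set that meets all states in $F$ leaves a clique of $F$. Such a set has weight more than 40. ■

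**Lemma 2.** *Fix a system. Let $A$ be an independent set of at most two vertices that lie in no cell. If there is a weak cell $(J,F)$, suppose that $A$ does not dominate $J$. Then some independent set consists of $A$ and, for each cell $(J_i,F_i)$, a state of $J_i$ contained in $F_i$.*

*Proof.* An *item* is a state of a cell, a single vertex in no cell, or the empty set. A family of items is *compatible* if they are disjoint, their union is independent, and no two are states of the same cell. The family *represents* the cells of which it contains a state.

Put $d_i(\sigma)=\|N(\sigma)\cap J_i\|$, except that $d_i(\sigma)=0$ when $\sigma$ is a state of $J_i$. A compatible family of $r\ge1$ items satisfies

$$\sum_{i\text{ represented}}\ \sum_\sigma d_i(\sigma)<8r.\tag{3}$$

Indeed, each represented cell is dominated by its own state, so the left side is counted in the overlap of the union. By Lemma 1, each two-vertex item contributes a further 8 to this overlap. Now apply (1).

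Every item has $d_i(\sigma)<16$. For states this follows from Lemma 1. A vertex in no cell is compatible with some state of $J_i$, so for such a vertex it follows from (3).

Call a compatible pair *good* unless it dominates a weak cell that it does not represent. Every compatible pair containing a state is good, because $15+16\le31$. A family *kills* cell $i$ if its neighborhood meets every state of $J_i$ contained in $F_i$.

*Step 1: a good pair kills no unrepresented cell.* Some state of the cell is compatible with the pair. For the weak cell this is the definition of good, and for a strong cell it holds because $16+16\le32$. By (3), the neighbors of the pair in the cell have weight less than 24. By Lemma 1 this is too little to kill it.

*Step 2: let $a,b$ be a good pair, and let $x,y$ be states of distinct unrepresented cells $i,j$, each compatible with $a,b$. Then $\{a,b,x\}$ does not kill $j$, or $\{a,b,y\}$ does not kill $i$.* By Step 1, the pair $a,x$ extends by a state of cell $j$, and the pair $b,y$ extends by a state of cell $i$. So (3) gives

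$$d_i(a)+d_j(a)+d_j(x)<24,\qquad d_i(b)+d_j(b)+d_i(y)<24.$$

Killing both cells would require these six terms to add up to more than $27+31$.

Steps 1 and 2 show that every good pair extends to a compatible family representing any two further cells.

*Step 3.* Regard $A$ as a good pair $a,b$, using empty items if needed. Let class $i$ consist of the states in $F_i$ that are compatible with $A$. It is nonempty by Step 1. Join two states of different cells if an edge of $G$ runs between them.

Suppose that the lemma fails, and take $m,X,Y$ from Proposition 1. Each of the $m+1$ cells is killed by $A$ together with the members of $X\cup Y$ from other cells. Sum over the $m$ cells represented by $X$, using (3) for $A\cup X$ and Lemma 1 for $Y$:

$$31m-4<8(m+2)+16m.$$

Hence $m\le2$. Step 2 excludes $m=1$.

Let $m=2$, $X=\{x_1,x_2\}$ and $Y=\{y_1,y_2\}$, where possibly $y_1=y_2$. Write $d$ for the sum of the $d_i$ over the three cells. Each of the pairs $\{a,y_1\}$, $\{b,y_2\}$ and $\{x_1,x_2\}$ is good, so it extends to a compatible family representing all three cells. By (3),

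$$d(a)+d(y_1)<32,\qquad d(b)+d(y_2)<32,\qquad d(x_1)+d(x_2)<24.$$

The total is less than 88. Killing the three cells requires more than $27+31+31=89$, a contradiction. ■

*Proof of Theorem 1.* A *configuration* is an independent set $T$ together with disjoint strong cells $(J_i,F_i)$ such that

$$F_i\cap N[T]=\emptyset\ \text{ for all }i,\qquad |T|+\sum_i\alpha(J_i)=\alpha(G).$$

A maximum independent set with no cells is a configuration. Choose one with $|T|$ minimum and, subject to this, with $U=\bigcup J_i$ as large as possible. By the second condition the cells form a system. Also $T\cap U=\emptyset$, since a vertex of $T\cap J_i$ could be added to a state in $F_i$.

Every $v\notin U$ lies in $N[T]$. Otherwise Lemma 2 with $A=\{v\}$, together with $T$, would give an independent set of size $\alpha(G)+1$. For $s\in T$ put

$$P_s=\{v\notin U:N[v]\cap T=\{s\}\}.$$

This set is a clique. Otherwise Lemma 2 would let us replace $s$ by two nonadjacent vertices of $P_s$.

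Call $s$ *tall* if $\|P_s\|>27$, and *short* otherwise. For tall $s$ put

$$K_s=\{v\notin U:P_s\subseteq N[v]\}.$$

By (1), $K_s$ is a clique, and it is maximal in $G-U$. The cliques $K_s$ are pairwise disjoint because $27+27>47$. Moreover,

$$\|K_s\|\le32\quad\text{or}\quad\|P_s\|\le31,\tag{4}$$

since otherwise the cell $(K_s,P_s)$ could replace $s$. Call a tall vertex $s$ *movable* if $\|K_s\|>31$.

*Claim 1. Let $s$ be movable and $s'\in T\setminus\{s\}$. Any two nonadjacent vertices $a,b$ outside $U\cup K_s\cup N[T\setminus\{s,s'\}]$ dominate $K_s$.*

Suppose not. Add $(K_s,P_s)$ to the system as a weak cell, and apply Lemma 2 with $A=\{a,b\}$. This replaces $s,s'$ by $a$, $b$ and a vertex of $P_s$. The result is an independent set of size $\alpha(G)+1$, which proves the claim.

For distinct tall $s,s'$ put

$$Z_{ss'}=\{v\notin U\cup K_s\cup K_{s'}:N[v]\cap T=\{s,s'\}\}.$$

Call $s,s'$ *linked* if $Z_{ss'}\ne\emptyset$ and at least one of them, say $s$, is movable. In that case take $z\in Z_{ss'}$ and define the *ports* $L=P_s\setminus N(z)$ and $L'=P_{s'}\setminus N(z)$. By (2), each port has weight more than 11.

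By Claim 1, the vertex $z$ and any $y'\in L'$ dominate $K_s$. Thus all edges between $L$ and $L'$ are present, and (2) gives

$$\|K_s\|<32,\qquad\|N(y')\cap K_s\|>15.\tag{5}$$

For $y\in L$ and $y'\in L'$, the vertices $z,s,y,y',s'$ induce a 5-cycle.

*Claim 2. No vertex of $T$ is linked to two others.*

Suppose that $t$ is linked to $t_1$ and to $t_2$. The first link gives nonadjacent vertices $u\in P_t$ and $u_1\in P_{t_1}$ with overlap more than 15, namely the pair $s,y'$ in (5). Let $M\subseteq P_t$ and $M'\subseteq P_{t_2}$ be ports of the second link.

If some vertex of $M'$ is adjacent to neither $u$ nor $u_1$, add it to $\{u,u_1\}$. The overlap grows by at least $\|M\|$. Otherwise add $t_2$, and the overlap grows by at least $\|M'\|$. In both cases we get an independent triple with overlap more than $15+11$, contrary to (1).

*Claim 3. If $s,s'$ are linked, then $H=P_s\cup P_{s'}\cup Z_{ss'}$ has weight at most 72.*

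Let $s$ be movable, and suppose that $H$ contains an independent triple. At least two of its vertices lie outside $K_s$. They dominate $K_s$ by Claim 1, so the third lies outside $K_s$ too. Then any two of the three dominate $K_s$, and the triple has overlap at least $\|K_s\|>31$. This contradicts (1).

So $\alpha(H)=2$, and $H$ contains an induced 5-cycle. If $\|H\|>72$, the strong cell $(H,H)$ could replace $s$ and $s'$. This proves the claim.

We now charge the weight of each $v\notin U$ to the vertices of $N[v]\cap T$. The weight is shared equally, with two exceptions. Both concern the case $N[v]\cap T=\{s,s'\}$:

- If $s$ is short and $s'$ is tall, then $s$ pays $0.6$ of the weight and $s'$ pays $0.4$.
- If both are tall and $v\in K_s$, then again $s$ pays $0.6$ and $s'$ pays $0.4$.

Write $p=\|P_s\|$ and $\kappa=\|K_s\|$. Let $\zeta=\|Z_{ss'}\|$ if $s$ is linked to $s'$, and $\zeta=0$ if $s$ is unlinked. Outside $K_s$, a tall vertex pays a share of at most $0.5$. A movable one pays at most $0.4$ there, except on $Z_{ss'}$. The total payment of $s$ is therefore bounded as follows.

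| Type of $s$ | Upper bound on the payment |
|---|---|
| short | $p+0.6(47-p)=28.2+0.4p$ |
| tall, not movable | $p+0.6(\kappa-p)+0.5(47-\kappa)=23.5+0.4p+0.1\kappa$ |
| movable | $p+0.6(\kappa-p)+0.4(47-\kappa)+0.1\zeta=18.8+0.4p+0.2\kappa+0.1\zeta$ |

*Case 1: $s$ is unlinked.* A short vertex pays at most 39, since $p\le27$. So does a tall vertex that is not movable, since $p\le\kappa\le31$. By (4), a movable vertex pays at most 38 or at most $31.2+0.2\kappa$. Both values are at most $\max\{39,\kappa\}$.

*Case 2: $s,s'$ are linked and both are movable.* By (5), all of $p,p',\kappa,\kappa'$ are less than 32. By Claim 3, $p+p'+\zeta\le72$. Together they pay at most

$$37.6+7.2+0.3(p+p')+0.2(\kappa+\kappa')<76.8.$$

*Case 3: $s,s'$ are linked and only $s$ is movable.* Now $p\le\kappa<32$ and $p'\le\kappa'\le31$. Together they pay at most

$$42.3+7.2+0.3(p+p')+0.2\kappa+0.1\kappa'<77.9.$$

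Thus every linked pair pays less than $2\cdot39$. Let $T'$ be the set of tall vertices $s$ with $\|K_s\|>39$. Adding up all payments gives

$$\Big\|V\setminus\Big(U\cup\bigcup_{s\in T'}K_s\Big)\Big\|\le39\,(|T|-|T'|).$$

The sets $J_i$ and the cliques $K_s$ with $s\in T'$ are as required. ■

*Remark.* Theorem 1 is false for any constant below $\frac45$. Take a 4-cycle and join each pair of opposite vertices by a path with two inner vertices. Replace the cycle vertices by cliques of size $m$ and the inner vertices by cliques of size $2m$. Then $B+1=5m$, $n=12m$ and $\alpha=3$. A set of independence number $j\le2$ has at most $4mj$ vertices, and deleting a largest clique does not lower $\alpha$.

## 4 Parameterizing above the Guarantee

We first put Theorem 1 into a form that can be computed.

**Definition 3 (Blocks)** A ***pentagon*** is a set $J$ with $\alpha(J)=2$ and $\|J\|>78$ that is not the union of two cliques. A ***block*** is a pentagon or a clique of weight more than 39.

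The size bound in the next lemma is the triangle-free case of the theorem of Andrásfai, Erdős and Sós [2].

**Lemma 3.** *Let $G$ have degree at most $B$.*

1. *A pentagon has at most $\frac53(B+1)$ vertices.*
2. *The neighbors of an independent subset of a block $J$ outside $J$ have weight less than 8. A set that meets all states of $J$ has weight more than 39.*
3. *For fixed $B$, one can find in linear time a family $\mathcal J$ of disjoint blocks such that $R=V\setminus\bigcup\mathcal J$ and $a=\sum_{J\in\mathcal J}\alpha(J)$ satisfy*
$$\alpha(G)\ge a+|R|/c_0.\tag{6}$$

*Proof.* Let $J$ be a pentagon and $K$ a maximal clique of $G[J]$. Take nonadjacent $u,v\in J\setminus K$, and non-neighbors $u',v'\in K$ of $u,v$ respectively. Each of the pairs $uu'$, $vv'$ and $uv$ dominates $J$. So every vertex of $J$ lies in at least two of the four closed neighborhoods, and every vertex of $K$ lies in at least three. Hence

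$$2\|J\|+\|K\|\le4\cdot47.$$

The non-neighbors in $J$ of any vertex of $J$ form a clique of weight at least $\|J\|-47$. This gives item 1. The inequality also shows that all cliques in $J$ have weight less than 32. Therefore the neighbors of a vertex of $J$ outside $J$ have weight less than 1. Item 2 follows for pentagons, and it is immediate for cliques.

A clique block cannot meet a pentagon, because their intersection would be a clique of weight more than 38. If two clique blocks $J,J'$ meet, then $\|J'\setminus J\|<8$. If two pentagons $J,J'$ meet, their intersection has weight more than 45. It then contains a common state, so $\|J'\setminus J\|<2$. Thus meeting is an equivalence relation on blocks, and each class contains blocks of only one kind.

Let $\mathcal J$ contain a largest block of each class. Blocks have diameter at most two, so $\mathcal J$ can be found in linear time.

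Now take the sets of Theorem 1. Split each set of independence number two that is a union of two cliques, and discard all sets that are not blocks. Replace each remaining block by the chosen block of its class, and add the other members of $\mathcal J$. None of these steps increases the right side of Theorem 1, so (6) holds. ■

**Theorem 2.** *Fix $B\ge2$ and $c>c_0$. Let $g$ be a guarantee of slope $1/c$ on a hereditary class $\mathcal C$ of graphs of degree at most $B$. Given $G\in\mathcal C$ and an integer $s>g(G)$, put $k=\lceil s-g(G)\rceil$.*

1. *One can decide whether $\alpha(G)\ge s$ in time $2^{O(k)}+O(n)$.*
2. *In linear time, one can decide this question or reduce it to an instance on an induced subgraph with $O(k^{C\log B})$ vertices.*

*Here $C$ is an absolute constant, and the constants in the $O$-notation depend only on $B$ and $c$.*

*Proof.* Compute $\mathcal J$, $R$ and $a$. If $s\le a+|R|/c_0$, answer YES by (6). Otherwise, deleting the vertices of $R$ one at a time shows that

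$$g(G)\le\alpha(V\setminus R)+|R|/c\le a+|R|/c.$$

So $|R|(1/c_0-1/c)<k$, and $|R|=O(k)$. If $R=\emptyset$, then $\alpha(G)\le a<s$ and we answer NO. Note that we never have to evaluate $g$.

Consider the following branching procedure. First choose an independent set $I\subseteq R$, and mark all blocks of $\mathcal J$ as *undecided*. While some undecided block $J$ has $\|N(I)\cap J\|>23$, *decide* it: add to $I$ an independent subset of $J\setminus N(I)$, possibly empty. When no such block remains, return

$$|I|+\sum_{J\text{ undecided}}\alpha(J).$$

*The largest returned value is $\alpha(G)$.* The branch that follows a maximum independent set returns at least $\alpha(G)$. Conversely, at the end of any branch, every undecided block has a state that avoids $N(I)$. Suppose that such states could not be chosen pairwise nonadjacent. Then Proposition 1 and Lemma 3 would give

$$39(m+1)<23(m+1)+8\cdot2m$$

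for some $m$, which is false. So every returned value is the size of an independent set.

*Few blocks are decided, and all of them are near $R$.* Contract $R$ and each block to single nodes, and let the *level* of a block be its distance from $R$. In a given branch, let $m_\ell$ be the number of decided blocks of level at least $\ell$. By Lemma 3,

$$23m_1\le47|R|+8m_1,\qquad23m_\ell\le8m_{\ell-1}\quad(\ell\ge2).$$

Thus fewer than $4|R|$ blocks are decided, and each has level at most $\lambda=\lceil\log_2(4|R|)\rceil$.

Let $G'$ be obtained by deleting the blocks of level greater than $\lambda$, and let $a'$ be the sum of their independence numbers. Clearly $\alpha(G)\le\alpha(G')+a'$. The branch that follows a maximum independent set of $G'$ never decides a deleted block, so it returns at least $\alpha(G')+a'$. Hence $(G',s-a')$ is an equivalent instance.

There are at most $B|R|$ blocks of level one, and each block is adjacent to at most $2B(B+1)$ others. So $G'$ has $O(|R|^{1+\log_2(2B(B+1))})$ vertices, which proves item 2. On $G'$ the procedure has $2^{O(|R|)}$ branches, which proves item 1. ■

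**Corollary 1.** *Let $\mathcal C$ be a hereditary class of graphs of degree at most $B$, and let $c$ be the supremum of $n/\alpha(G)$ over its nonempty members. If $c>c_0$, then $c$ is attained by a graph of independence number at most two, and* INDEPENDENT SET *on $\mathcal C$ is fpt above $n/c$.*

*Proof.* By (6), $n/\alpha(G)$ is at most the maximum of $c_0$ and the ratios $|J|/\alpha(J)$ of the blocks of $G$. These ratios take finitely many values. Now apply Theorem 2 with $g(G)=n/c$. ■

**Corollary 2.** *Let $q$ be an integer with $\frac23(B+1)\le q\le B+1$, and put*

$$c=\max\Big\{q,\ \tfrac12\big\lfloor\tfrac53(B+1)\big\rfloor\Big\}.$$

*Suppose that $c>c_0$, which always holds if $B\ge94$ or if 3 divides $B+1$. Then $n/c$ is a tight lower bound for $K_{q+1}$-free graphs of degree at most $B$, and* INDEPENDENT SET *on these graphs is fpt above it.*

*Proof.* We have $c\ge(5B+3)/6$, which exceeds $c_0$ when $B\ge94$. If 3 divides $B+1$, then $c\ge\frac56(B+1)$. By Lemma 3, every block has $|J|\le c\,\alpha(J)$. So (6) gives $\alpha(G)\ge n/c$, and Theorem 2 applies.

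If $c=q$, disjoint copies of $K_q$ attain the bound. Otherwise write $B+1=3m+i$ with $i\in\{0,1,2\}$. Replace the vertices of a 5-cycle by cliques of sizes

$$(m,m,m,m,m),\quad(m+1,m,m,m,m)\quad\text{or}\quad(m+1,m+1,m,m+1,m)$$

for $i=0,1,2$ respectively. This graph has $2c$ vertices, degree at most $B$, independence number two and clique number $\lceil\frac23(B+1)\rceil\le q$. Disjoint copies of it attain the bound. ■

## 5 Hardness Results

We first show that Theorem 2 needs some restriction on the slope. The $q$-colorable graphs form a hereditary class with tight lower bound $n/q$.

**Theorem 3.** *Let $3\le q<\frac23(B+1)$. Given a graph of degree at most $B$ together with a proper $q$-coloring, it is* NP*-complete to decide whether $\alpha(G)\ge n/q+1$.*

*Proof.* Membership in NP is clear. Satisfiability is NP-complete when clauses have at most three literals and each literal occurs at most twice [14]. We may also assume that every clause of three literals contains both signs. To arrange this, replace $(x\vee y\vee z)$ by $(x\vee y\vee\bar u)\wedge(u\vee z)$ with a new variable $u$, and treat negative clauses symmetrically.

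Put $d=\lfloor q/2\rfloor+1$ and $e=q-d$. Then $1\le e<d$ and $q-1+d\le B$. The graph consists of two vertices $z_1,z_2$ and of disjoint $q$-cliques, each colored with $1,\dots,q$.

Each variable $x$ has a clique with vertices $x$ and $\bar x$, of colors 1 and 2. Each clause has a clique with one vertex for each of its literals. That vertex is joined to the opposite literal in the variable clique. Positive literals of a clause get color 1, negative ones get color 2, and a second literal of the same sign gets color 3. All other vertices of these cliques are *dead*.

Cover the colors $1,\dots,q-1$ by at most three $e$-subsets of them. Take one further $e$-set of colors that contains $q$. Assign each dead vertex to one of these sets that contains its color.

For each set $A$, build a chain of $q$-cliques, one for each dead vertex assigned to $A$. In each clique of the chain, the vertices with colors in $A$ are *inputs* and the other $d$ vertices are *outputs*. Join the outputs to the corresponding dead vertex and to the inputs of the next clique.

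Join $z_1$ to the first inputs of the chain whose set contains $q$, and give it a color outside that set. Join $z_2$ to the first inputs of the other chains, and give it color $q$.

The coloring is proper. Every clique vertex has at most $d$ neighbors outside its clique, and $z_1,z_2$ have degree at most $3e\le B$.

Let $t$ be the number of cliques, so that $n=qt+2$. Then $\alpha(G)\ge n/q+1$ if and only if some independent set contains $z_1$, $z_2$ and a vertex of every clique. Such a set uses an output in every clique of every chain. It therefore avoids all dead vertices, and so it encodes a satisfying assignment. Conversely, a satisfying assignment, together with $z_1,z_2$ and arbitrary outputs, gives such a set. ■

We next show that the kernel exponent in Theorem 2 has the right order. We use the following result on cross-compositions [3]. Suppose that the OR of $t$ instances of 3-SAT of size $N$ can be encoded, in polynomial time, as one instance with parameter $t^{1/r}N^{O(1)}$, where $r\ge2$ is an integer. Then the target problem has no kernel of size $O(k^{r-1})$ unless NP $\subseteq$ coNP/poly.

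**Theorem 4.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $B$ and $q=\lceil0.9(B+1)\rceil$. Unless* NP $\subseteq$ coNP/poly*,* INDEPENDENT SET *above $n/q$ on $K_{q+1}$-free graphs of degree at most $B$ has no kernel of size $O(k^{\delta\log B})$.*

*Proof.* Put $d=B+1-q$ and $w=\lfloor\sqrt{d/2}\rfloor$. For large $B$ we have $2w\le d/2$ and $2d<q\le20\lfloor d/2\rfloor$.

Take $t$ formulas, each with at most $N$ clauses on the variables $x_1,\dots,x_N$. By repeating formulas we may assume that $t=w^h$ with $h\ge1$. Index the formulas by *addresses* in $[w]^h$. The *symbols* are the address digits $a_1,\dots,a_h$ and the variables. Each symbol takes a value in $[w]$. For a variable, 1 means true and every other value means false.

A *bus of depth $j$* for a symbol $\xi$ is a gadget with output vertices $o(p,v)$, where $p\in[w]^j$ and $v\in[w]$. A bus of depth 0 is a $w$-clique, called a *source*.

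A bus of depth $j\ge1$ uses 22 new buses of depth $j-1$: one for $\xi$, one for $a_j$, and twenty *auxiliary* buses for arbitrary symbols. For every $p\in[w]^{j-1}$ it has a $q$-clique *at $p$*. This clique contains the $w^2$ outputs $o(pu,v)$ with $u,v\in[w]$, and its other vertices are *idle*. We add the following edges.

- Split the idle vertices into twenty groups of size at most $d/2$. Join the $i$th group to all outputs $o(p,\cdot)$ of the $i$th auxiliary bus.
- Join $o(pu,v)$ to the outputs $o(p,u')$, $u'\ne u$, of the bus for $a_j$. Also join it to the outputs $o(p,v')$, $v'\ne v$, of the bus for $\xi$.

For every $i\le N$, take twenty auxiliary buses and one bus for each variable, all of depth $h$. For the $i$th clause of the formula at address $p$, add a $q$-clique at $p$ with one vertex per literal. Its other vertices are idle and are joined to the auxiliary buses as above. Join each literal vertex to those outputs $o(p,v)$ of its variable's bus for which $v$ falsifies the literal.

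Finally, arrange the sources of each symbol in a sequence. In consecutive sources, join every two vertices that have different values. Let $s$ be the total number of cliques, including the sources.

An independent set of size $s$ meets every clique. Its vertices in the sources give each symbol a value. By induction on $j$, the set contains the output $o(a_1\cdots a_j,v)$ of every bus of depth $j$, where $v$ is the value of that bus's symbol. So it contains a true literal from every clause at address $a_1\cdots a_h$.

Conversely, suppose that the formula at address $a_1\cdots a_h$ is satisfiable. Choose the outputs just described and a true literal in each clause of that formula. In every other clique choose an idle vertex. This is an independent set of size $s$.

Every vertex has at most $2w+d/2\le d$ neighbors outside its own clique, so the degree is at most $B$. A complete subgraph that meets two of the cliques has at most $2d$ vertices, so there is no $K_{q+1}$.

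The parameter $\lceil s-n/q\rceil$ is at most the number of sources, which is

$$N(N+20)\,22^h=N(N+20)\,t^{\log22/\log w}.$$

The theorem follows with $r=\lfloor\log w/\log22\rfloor=\Omega(\log B)$. ■

## 6 Conclusion

For fixed $B$, INDEPENDENT SET-$B$ is fpt above every guarantee of slope $1/c$ on a hereditary class when $c>\frac{39}{47}(B+1)$. It can be NP-complete at one above a tight guarantee when $c<\frac23(B+1)$. We have not determined where tractability ends between these two values.

We do not expect $\frac{39}{47}$ to be optimal in Theorem 1. The natural candidate is $\frac45$, which would be best possible by the remark in Section 3. It also remains open whether sets of larger, but bounded, independence number allow a still smaller constant.
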